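# Nonlinear system identification without robust modification: parameter drift is not generic for plants with finite-valued inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The weights of a gradient identifier can drift when its regressors are not persistently exciting. We determine when this happens for bounded discrete-time plants with finitely many input values, autonomous plants included. The recurrent network is linear in its adapted weights and has $N$ linearly independent analytic neurons. Disturbances enter the error equation. For an open and dense set of plants, the unmodified normalized gradient law has a finite $L_\infty$ gain from disturbance to weights, uniformly over all initial states and input sequences. For a given plant with finitely many short periodic orbits, and almost every measurement map, the gain is finite if and only if trajectories have bounded length, measured between returns, near every set of fewer than $N$ points. The same conditions give local $L_\infty$ stability of unmodified backpropagation of any depth, near weights with independent sensitivities and under small Lipschitz modeling errors.

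## 1. Introduction

An on-line neural identifier has to tolerate a modeling error. The gradient law does so when its regressors are persistently exciting (PE) [8]. Without PE, an arbitrarily small disturbance can send the weights to infinity and cause bursts of the error [2,4,14,17]. Dead zones, leakage and projection keep the weights bounded, at the price of prior bounds or a bias [8]. Recent designs for non-exciting data also use modifications of this kind [6,9].

Yu [21] proposed that the modifications are unnecessary in neural identification, because the unmodeled dynamics belong to the black box being identified. His Lyapunov function measures the weight error, whereas its decrement measures the output error. Such an inequality controls averages of the error and does not give an $L_\infty$ bound. Moreover, the drift examples exclude bounded weights for arbitrary regressors. But the regressors of a black box are produced by a dynamical system, so they are far from arbitrary. For which plants is the proposal correct?

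Two kinds of earlier results bear on this question. The first establishes excitation along recurrent trajectories [12,19], or separates an excited subspace from the remaining directions [10,14]. The second proves boundedness when the regressors take finitely many values [1,7,11]. Neither covers a chaotic orbit that lingers arbitrarily long near periodic orbits, or a stable nonlinear plant whose set point changes at arbitrary times. In both cases the regressors take infinitely many values, and excitation can disappear and return forever. We know of no earlier characterization of the plants on which the unmodified law is robust, and of no proof that they are typical.

This paper gives both for plants with finitely many input values. Theorem 2 assumes finitely many short periodic orbits. It shows that, for almost every measurement map, absence of drift is equivalent to a geometric property of the plant, which we call rectifiability. The learning rate plays no role, and the network matters only through its number of weights. Theorem 3 fixes the network and the measurements, and shows that an open and dense set of plants has no drift. These two results are global and concern networks that are linear in the adapted weights. Theorem 4 is a local counterpart for backpropagation through all layers. The Lorenz system and the logistic map serve as examples.

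The genericity arguments adapt the dimension counts of Takens [16], Sauer, Yorke and Casdagli [13] and Sontag [15]. They show that excitation can fail only near a finite set. The main step is to bound the sum of the absolute errors near that set by the length of the trajectory, however long the trajectory stays there.

## 2. Preliminaries

The plant is

$$x_{k+1}=f(x_k,u_k),\qquad x_k\in X,\quad u_k\in U. \tag{1}$$

Here $X\subset\mathbb R^n$ is compact, $U$ is a finite subset of a Euclidean space, and each $f_u=f(\cdot,u):X\to X$ is Lipschitz. The plant is autonomous if $U$ has one element. A *trajectory* is a sequence $\xi_k=(x_k,u_k)$, $k\ge0$, satisfying (1). A *segment* is a finite run of consecutive terms. The symbol $\mathcal T$ denotes a family of trajectories, for instance all of them or a single one.

**Definition 1.** Let $Q\subset X\times U$ be finite. Let $\rho$ be so small that the open balls of radius $\rho$ about the points of $Q$ are disjoint, and each contains only one input value.

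(a) A segment is *$\rho$-confined to $Q$* if all its terms lie in these balls.

(b) Its *length* is $\sum|\xi_{k'}-\xi_k|$, summed over all pairs $k<k'$ of successive visits to the same ball.

(c) $\mathcal T$ is *rectifiable at $Q$* if, for some $\rho>0$, its segments that are $\rho$-confined to $Q$ have uniformly bounded lengths.

By continuity, for small $\rho$ a confined segment can step from the ball of $q$ to the ball of $q'$ only if

$$f(q)\ \text{is the state component of}\ q'. \tag{2}$$

Fix a learning rate $0<\eta\le1$. For $b\in\mathbb R^N$ put

$$G(b)=\frac{\eta\,b}{1+|b|^2},\qquad M(b)=I-G(b)b^{\mathrm T}.$$

The map $G$ is Lipschitz, $|G|\le1$, and $M(b)$ is symmetric.

**Definition 2.** The *free run* of a string $b_1,\dots,b_t$ from $w_1$ is $w_{j+1}=M(b_j)w_j$. Its errors are $\varepsilon_j=b_j^{\mathrm T}w_j$. The string is *$B$-summing* if $\sum_j|\varepsilon_j|\le B|w_1|$ for every $w_1$. It is *$c$-contracting* if $\|M(b_t)\cdots M(b_1)\|\le1-c$.

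Expanding the square gives

$$|w_{j+1}|^2\le|w_j|^2-\frac{\eta\,\varepsilon_j^2}{1+|b_j|^2}. \tag{3}$$

Hence summing constants add under concatenation, and a string with a $c$-contracting substring is $c$-contracting. Reversal transposes the product, so it preserves contraction. If a $B$-summing string is run from a unit vector $v$, then $|w_j|\le1$ and $v-w_j=\sum_{i<j}\varepsilon_iG(b_i)$. Therefore

$$|w_j-v|^2\le2v^{\mathrm T}(v-w_j)\le2B\max_{i<j}|b_i^{\mathrm T}v|. \tag{4}$$

Throughout, $\Phi$ bounds the norms of the terms of the strings considered.

**Lemma 1.** *Suppose that every substring of a string is $c$-contracting or $B$-summing. Then the string is $(B+\Phi)/c$-summing.*

**Proof.** Repeatedly cut off the shortest $c$-contracting initial part. Call these parts, and the final remainder, *blocks*. A block without its last term is not $c$-contracting, so each block is $(B+\Phi)$-summing. After $j$ blocks the free run has norm at most $(1-c)^j|w_1|$, as long as a block remains. Sum the geometric series. □

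**Lemma 2.** *Let $a_1,\dots,a_N$ be a basis of $\mathbb R^N$ and let $B>0$. There are $\tau,c>0$ with the following property. A $B$-summing string is $c$-contracting if each of its terms is within $\tau$ of some $a_i$, and each $a_i$ is within $\tau$ of some term.*

**Proof.** Otherwise there is a sequence of such strings with $\tau\to0$, and of unit vectors $v$ whose free runs end with norm tending to one. By (3), $\max_j|\varepsilon_j|\to0$. After passing to a subsequence and renumbering, $a_1,\dots,a_N$ are first approached in this order.

Suppose that $a_i^{\mathrm T}v\to0$ for all $i<l$. Let $b_j$ be the first term near $a_l$. By (4), $|w_j-v|\to0$, so $a_l^{\mathrm T}v=\varepsilon_j+o(1)\to0$. By induction this holds for every $l$, which contradicts $|v|=1$. □

The next lemma supplies a Lyapunov function whose decrement is the absolute value of the error. The first step of its proof is a special case of the absolute convergence theorem in [7]. Norms built from total variation also appear in [18].

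**Lemma 3.** *Let $a_1,\dots,a_m$ be linearly independent, and put $g_i=(a_j^{\mathrm T}G(a_i))_{j\le m}$. There is a norm $\|\cdot\|_*$ on $\mathbb R^m$ such that, for all $r$ and $i$,*

$$\|r-r_ig\|_*\le\|r\|_*-|r_i|\qquad\text{whenever }\|g-g_i\|_*\le1. \tag{5}$$

**Proof.** The errors of a free run depend only on its component in $S=\operatorname{span}\{a_i\}$, so we work in $S$. We claim that all strings in the letters $a_i$ have a common summing constant. By induction on $m$, those that omit a letter are $B$-summing for some $B$. If a string contains every letter, its shortest initial part that does so is $(B+\Phi)$-summing. By Lemma 2 this part is $c$-contracting on $S$, with a fixed $c$. Lemma 1 proves the claim.

For $r\in\mathbb R^m$ take $w\in S$ with $a_i^{\mathrm T}w=r_i$ for all $i$. Let $\|r\|_*$ be twice the supremum of $\sum|\varepsilon_j|$ over all such strings, run from $w$. This is a norm. A step with the letter $a_i$ replaces $r$ by $r-r_ig_i$, so

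$$\|r-r_ig_i\|_*\le\|r\|_*-2|r_i|.$$

The triangle inequality gives (5). □

We also need two dimension counts, in the manner of [13,15]. Dimension means Hausdorff dimension.

**Lemma 4.** *Let $Z$ be a subset of a Euclidean space with $\dim Z<d$. Let the surjective linear maps $T(z):\mathbb R^D\to\mathbb R^d$ and the vectors $b(z)$ be locally Lipschitz in $z\in Z$. Then for almost every $p\in\mathbb R^D$ no $z\in Z$ satisfies $T(z)p=b(z)$.*

**Proof.** Locally in $z$, the equation determines $d$ coordinates of $p$ as locally Lipschitz functions of $z$ and the other $D-d$ coordinates. The solutions $p$ therefore lie in countably many sets of dimension at most $\dim Z+D-d<D$. □

Call a real-analytic map $\sigma:\mathbb R^s\to\mathbb R^N$ *full* if its components are linearly independent.

**Lemma 5.** *Let $\sigma_1,\dots,\sigma_t$ be full.*

*(a) If $t\le N$, the tuples $(y_j)$ for which the vectors $\sigma_j(y_j)$ are dependent form a proper analytic subset of $\mathbb R^{st}$.*

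*(b) If $t=N+n$, the tuples for which these vectors fail to span $\mathbb R^N$ form a set of dimension at most $st-n-1$.*

**Proof.** For (a), independent vectors can be chosen one at a time, since each image spans $\mathbb R^N$.

The set in (b) is a projection of the analytic set

$$\{(v,y):\ |v|=1,\ v^{\mathrm T}\sigma_j(y_j)=0\ \text{for all }j\}.$$

Its fibre over $v$ is a product of $t$ proper analytic sets, and has dimension at most $t(s-1)$. An analytic set is a countable union of analytic manifolds. On each of them, apply the rank theorem at a point where the projection to $v$ has maximal rank. This bounds its dimension by $N-1+t(s-1)=st-n-1$. □

Put $L=N+n$. A *polynomial perturbation* is a map $p(x,u)$ which, for each $u$, is a polynomial in $x$ of degree at most $2L$. "Almost every $p$" refers to Lebesgue measure on the coefficients. Such maps interpolate arbitrary values at $2L$ distinct states for each $u$. They also interpolate values and first derivatives at $L$ distinct states for each $u$.

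## 3. Identification with single layer recurrent networks

Let $z_k$ be the measured signal to be reproduced, for example the state. The identifier is

$$\beta\hat z_{k+1}=A\hat z_k+W_k\varphi_k,\qquad\varphi_k=\varphi(\xi_k),\qquad\|A\|<\beta,$$

where $\varphi:X\times U\to\mathbb R^N$ has Lipschitz constant $\Lambda$ and $|\varphi|\le\Phi$. This is the structure of [21, Eq. (11)]. With $e_k=\hat z_k-z_k$, the equation error

$$\varepsilon_k=\beta e_{k+1}-Ae_k$$

is known at time $k+1$. Since $e$ is a stable filtering of $\varepsilon$, bounds on $\varepsilon$ give bounds on $e$.

The rows of $W_k$ are trained separately. Let $\theta_k^{\mathrm T}$ be one row, and let $\varepsilon_k$ now denote the corresponding coordinate. For any comparison vector $\theta^*$, with $\tilde\theta_k=\theta_k-\theta^*$, write

$$\varepsilon_k=\varphi_k^{\mathrm T}\tilde\theta_k+\zeta_k.$$

The disturbance $\zeta_k$ collects the modeling error and the noise in $z$. It may be any bounded sequence. The unmodified normalized gradient law is

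$$\theta_{k+1}=\theta_k-\frac{\eta\,\varepsilon_k\varphi_k}{1+|\varphi_k|^2}. \tag{6}$$

Its *gain* $\Gamma=\Gamma(\mathcal T)$ is the supremum of $|\tilde\theta_t|$ over all $t$, all trajectories in $\mathcal T$ and all disturbances with $\|\zeta\|_\infty\le1$, when $\tilde\theta_0=0$. If $\Gamma<\infty$, then for all initial weights

$$\sup_k|\tilde\theta_k|\le|\tilde\theta_0|+\Gamma\|\zeta\|_\infty,\qquad\limsup_k|\varepsilon_k|\le(1+\Phi\Gamma)\limsup_k|\zeta_k|. \tag{7}$$

Indeed, from any starting time the solution is a free run plus a forced response. By (3) the free run does not grow, and its errors tend to zero.

For $\tilde\theta_0=0$ and a unit vector $v$,

$$v^{\mathrm T}\tilde\theta_t=-\sum_{j<t}\frac{\eta\,\zeta_j}{1+|\varphi_j|^2}\;\varphi_j^{\mathrm T}M(\varphi_{j+1})\cdots M(\varphi_{t-1})v.$$

The last factors are the errors of the free run of $\varphi_{t-1},\dots,\varphi_0$ from $v$. We identify a segment with its string of regressors. Maximizing over the signs of the $\zeta_j$ gives

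$$\Gamma<\infty\iff\text{the reversed segments of }\mathcal T\text{ have a common summing constant.} \tag{8}$$

We first give a sufficient condition that allows excitation to be absent for arbitrarily long times.

**Theorem 1.** *Given $\varphi$, $\eta$, a finite set $P\subset X\times U$ and $K>0$, there is $\rho_0>0$ with the following property. Suppose that for some $0<\rho\le\rho_0$, some integer $\ell$ and some $\delta>0$ the family $\mathcal T$ satisfies:*

*(C1) If a segment is $\rho$-confined to $P$, and the set $Q$ of centres of the balls it visits has at most $N$ points, then the vectors $\varphi(q)$, $q\in Q$, are independent. If $|Q|<N$, the segment has length at most $K$.*

*(C2) If $k\ge\ell$ and $\operatorname{dist}(\xi_k,P)\ge\rho$, then $\sum_{|j-k|\le\ell}\varphi_j\varphi_j^{\mathrm T}\succeq\delta I$.*

*Then $\Gamma(\mathcal T)$ is bounded by a constant depending only on $\varphi,\eta,P,K,\ell,\delta$.*

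A family that satisfies these hypotheses for some $P$ and $K$ will be called *tame* for $\varphi$.

**Proof.** *Step 1: segments that visit fewer than $N$ balls.* Consider a confined segment, read in either direction, which visits the balls of $q_1,\dots,q_m$, where $m<N$. Apply Lemma 3 to $a_i=\varphi(q_i)$. Let $\chi_j(k)$ be the first term in the $j$th ball at or after step $k$. If there is none, let it be the last term in that ball. For a free run $w_k$ define the residuals

$$r_j(k)=\varphi(\chi_j(k))^{\mathrm T}w_k,\qquad j=1,\dots,m.$$

If step $k$ lies in the $i$th ball, then $\varepsilon_k=r_i(k)$ and

$$r(k+1)=r(k)-r_i(k)\,g(k)+d(k),\qquad g(k)=\big(\varphi(\chi_j(k))^{\mathrm T}G(\varphi_k)\big)_{j\le m}. \tag{9}$$

Only $\chi_i$ can change at this step, so

$$|d(k)|\le\Lambda\,|\chi_i(k+1)-\chi_i(k)|\,|w_{k+1}|.$$

There are finitely many possible sets $Q$. Choose $\rho_0$ so small that $\|g(k)-g_i\|_*\le1/2$ in all cases. Summing (5), with the steps numbered from 1, gives

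$$\sum_k|\varepsilon_k|\le\|r(1)\|_*+\sum_k\|d(k)\|_*. \tag{10}$$

The displacements of the $\chi_i$ add up to the length, which is at most $K$. Hence the segment is $B_1$-summing in both directions, with $B_1$ independent of $\rho$.

*Step 2: segments that visit at least $N$ balls.* Take the shortest initial part of such a confined segment that visits $N$ balls. It is $(B_1+\Phi)$-summing by Step 1. By (C1) the regressors at the centres form a basis. Decrease $\rho_0$ so that $\Lambda\rho_0\le\tau$ in Lemma 2 for each of the finitely many possible bases. The segment is then $c$-contracting, with a fixed $c>0$.

*Step 3: exciting windows.* The strings of $2\ell+1$ vectors with $|b_j|\le\Phi$ and $\sum b_jb_j^{\mathrm T}\succeq\delta I$ form a compact set. If a free run of such a string keeps its norm, then by (3) its errors vanish. The run is then constant and orthogonal to all $b_j$, so it is zero. After decreasing $c$, all these strings are $c$-contracting.

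*Step 4.* Take a segment that is not $c$-contracting, and remove $\ell$ terms at each end. Call what remains, possibly nothing, its *core*. By (C2) and Step 3 the core is confined to $P$. By Step 2 it visits fewer than $N$ balls. By Step 1 the segment is $(B_1+2\ell\Phi)$-summing in both directions. Lemma 1 and (8) complete the proof. □

Now let the network receive a measurement $y\in\mathbb R^s$, of any dimension $s\ge1$:

$$\varphi(\xi)=\sigma\big(h(\xi)+p(\xi)\big). \tag{11}$$

Here $\sigma$ is full, each $h(\cdot,u)$ is $C^1$ on $\mathbb R^n$, and $p$ is a polynomial perturbation. As in Takens' theorem, we need an assumption on periodic points.

**(H)** Each composition of between $1$ and $L-1$ of the maps $f_u$ has finitely many fixed points.

**Theorem 2.** *Let the plant (1) satisfy (H), and let $\varphi$ be given by (11).*

*(a) For almost every $p$ the following holds. Every family $\mathcal T$ that is rectifiable at all sets of fewer than $N$ points is tame, and $\Gamma(\mathcal T)<\infty$, for every $\eta\in(0,1]$.*

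*(b) If a family $\mathcal T$ is not rectifiable at some set of fewer than $N$ points, then for almost every $p$ we have $\Gamma(\mathcal T)=\infty$ for every $\eta\in(0,1]$. If $\mathcal T$ is a single trajectory, some arbitrarily small disturbance that tends to zero then makes the weights unbounded.*

**Proof.** (a) Let $P$ be the set of last terms of those $L$-term segments of the plant in which some state occurs twice. A repeated state is a fixed point of a composition of fewer than $L$ maps. The last state is its image under fewer than $L$ further maps. Thus $P$ is finite by (H), and it does not depend on $p$.

For $Q\subset P$ with $|Q|\le N$, the values of $h+p$ on $Q$ are a surjective affine function of $p$. By Lemma 5(a), for almost every $p$ the regressors on each such $Q$ are independent.

Next fix an input word $u_1,\dots,u_L$. Let $Z$ consist of the tuples $(x_1,y_1,\dots,y_L)$ such that the segment starting at $x_1$ has distinct states and the $\sigma(y_j)$ do not span. Lemma 5(b) gives $\dim Z\le sL-1$. The $sL$ scalar equations

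$$p(\xi_j)=y_j-h(\xi_j),\qquad j=1,\dots,L,$$

are independent. By Lemma 4, for almost every $p$ the regressors of every $L$-term segment with distinct states span $\mathbb R^N$.

Fix $p$ with both properties. Rectifiability at the subsets of $P$ gives a $K$ for which (C1) holds for all small $\rho$. Fix such a $\rho\le\rho_0$. The $L$-term segments whose last term has distance at least $\rho$ from $P$ form a compact set. They all have distinct states, so their Gram matrices are uniformly positive definite. This gives (C2) with $\ell=L$.

(b) Let rectifiability fail at $Q=\{q_1,\dots,q_m\}$, where $1\le m<N$. There are segments that are $\rho_\nu$-confined to $Q$, with $\rho_\nu\to0$ and lengths tending to infinity. After passing to a subsequence and renumbering, the ball of $q_1$ contributes a length $T_\nu\to\infty$.

Let $\Delta$ run over the nonzero differences of the states at successive visits to this ball. Let $\pi_\nu$ be the probability measure on the unit sphere that puts mass $|\Delta|/T_\nu$ at each $\Delta/|\Delta|$. Along a further subsequence $\pi_\nu\to\pi$ weakly. Choose $\omega\in\operatorname{supp}\pi$. None of these choices involves $p$.

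We claim that for almost every $p$ the vectors

$$\varphi(q_1),\ \dots,\ \varphi(q_m),\ D_x\varphi(q_1)\omega \tag{12}$$

are independent. They have the form $\sigma(y_1),\dots,\sigma(y_m),D\sigma(y_1)y'$, where $(y_1,\dots,y_m,y')$ is a surjective affine function of $p$. By analyticity, one independent choice suffices. There are $y_1,y'$ for which $\sigma(y_1)$ and $D\sigma(y_1)y'$ are independent. Otherwise $\sigma/|\sigma|$ would be constant on some ball, which is impossible for a full map with $N\ge2$. The points $y_2,\dots,y_m$ can then be chosen one at a time, since $m+1\le N$.

By (12) there is a unit vector $v$, orthogonal to all $\varphi(q_i)$, such that $a=D_x\varphi(q_1)^{\mathrm T}v$ satisfies $a^{\mathrm T}\omega\ne0$. Suppose that $\Gamma<\infty$. By (8) the reversed segments are $B$-summing for some $B$. Run them from $v$, and let $w_k$ be the vector to which $M(\varphi_k)$ is applied. Since $|\varphi_k^{\mathrm T}v|\le\Lambda\rho_\nu$, inequality (4) gives $\max_k|w_k-v|\to0$.

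For successive visits $k,k'$ to the ball of $q_1$,

$$|(\varphi_{k'}-\varphi_k)^{\mathrm T}w_k|\le|\varepsilon_k|+|\varepsilon_{k'}|+\Phi|w_{k'}-w_k|.$$

The right sides sum to at most $(2+\Phi)B$. Because $\varphi$ is $C^1$, the left side equals $|a^{\mathrm T}\Delta|+o(1)|\Delta|$, uniformly as $\nu\to\infty$. The left sides therefore sum to

$$T_\nu\Big(\int|a^{\mathrm T}\omega'|\,d\pi(\omega')+o(1)\Big).$$

The integral is positive, so this tends to infinity, a contradiction.

For a single trajectory, apply the uniform boundedness principle to the maps $\zeta\mapsto\tilde\theta_t$ on the space of sequences tending to zero. □

A *cycle* is a set of pairs $(x_j,u_j)$, $j=1,\dots,t$, with distinct states and $f(x_j,u_j)=x_{j+1}$, where indices are taken modulo $t$. It is *hyperbolic* if the product of the Jacobians around it has no eigenvalue of modulus one.

**Lemma 6.** *Let $X$ be convex, let the plant be $C^1$, and let $Q$ be a hyperbolic cycle. There are $\rho$ and $K$ such that, for this plant and all plants sufficiently $C^1$-close to it, the segments that are $\rho$-confined to $Q$ have length at most $K$.*

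**Proof.** For small $\rho$ and nearby plants, a confined segment visits the balls in cyclic order. Successive visits to one ball are thus iterates of a return map. The derivative of this map on the ball is as close as we wish to a fixed hyperbolic matrix $J$. So the successive differences satisfy $\Delta_{j+1}=(J+E_j)\Delta_j$, with $\|E_j\|$ small.

Choose norms in which $J$ strictly contracts its stable subspace and strictly expands its unstable subspace. Put $\Psi(\Delta)=\|\Delta^{\mathrm u}\|-\|\Delta^{\mathrm s}\|$. Then $\Psi(J\Delta)-\Psi(\Delta)\ge2c'|\Delta|$ for some $c'>0$. For small $\|E_j\|$ it follows that $\Psi(\Delta_{j+1})-\Psi(\Delta_j)\ge c'|\Delta_j|$. Sum over $j$ and use $|\Delta_j|\le2\rho$. □

**Corollary 1.** *Let $\mathcal T$ consist of all trajectories, and let $\varphi$ be given by (11). For a given plant, the following statements hold for almost every $p$.*

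*(a) If all $f_u$ are strict contractions in a common norm, then $\Gamma<\infty$.*

*(b) If the plant is autonomous and satisfies (H), then $\Gamma<\infty$ if and only if $\mathcal T$ is rectifiable at each periodic orbit of period less than $N$. For a $C^1$ plant on a convex set it suffices that these orbits be hyperbolic.*

**Proof.** In (a), each composition has one fixed point, so (H) holds. By (2), the distance from a confined segment to the current centre decreases geometrically. This bounds the length.

In (b), by (2) a segment confined to $Q$ visits each ball at most once until it reaches a cycle contained in $Q$. It then follows that cycle. Apply Theorem 2 and Lemma 6. □

In the next theorem neither the network nor the measurements are perturbed.

**Theorem 3.** *Let $X$ be a closed ball, and let $\mathcal F$ be the space of $C^1$ plants that map $X\times U$ into the interior of $X$. Fix $\eta$, and fix $\varphi$ such that $\varphi(\cdot,u)$ is full for every $u$. There is a $C^1$-open and dense set $\mathcal G\subset\mathcal F$ with the following properties.*

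*(a) For each plant in $\mathcal G$ the family of all trajectories is tame. Hence (7) holds, with one finite $\Gamma$, for all initial states, input sequences, initial weights and bounded disturbances. The gain is locally bounded on $\mathcal G$.*

*(b) For every $C^2$ plant $f\in\mathcal F$, we have $f+p\in\mathcal G$ for almost every sufficiently small polynomial perturbation $p$.*

**Proof.** An *arrow* of a finite set $V\subset X$ is a pair $(x,u)$ with $x\in V$ and $f(x,u)\in V$. Consider four properties of a plant.

- (G1) No set of at most $2L$ states has more arrows than states.
- (G2) The regressors of each $L$-term segment with distinct states span $\mathbb R^N$.
- (G3) On each cycle with fewer than $L$ terms, any $N$ or fewer of the regressors are independent.
- (G4) Each such cycle is hyperbolic.

*Step 1: if $f$ is $C^2$, then $f+p$ has these properties for almost every $p$.* A violation follows one of finitely many patterns of indices and inputs. For each pattern we apply Lemma 4, with the distinct states among the unknowns. Each transition imposes $n$ equations $p(x,u)=x'-f(x,u)$.

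For (G1), the $t$ states range over a set of dimension $nt$, and $t+1$ arrows impose $n(t+1)$ equations. For (G2), Lemma 5(b) restricts the states to dimension $nL-n-1$, and there are $n(L-1)$ equations. For (G3), Lemma 5(a) restricts the $t$ states to dimension $nt-1$, and there are $nt$ equations.

For (G4), add the Jacobians $J_1,\dots,J_t$ to the unknowns. If their product $J$ is not hyperbolic, they satisfy the nontrivial polynomial equation $\det(J\otimes J-I)=0$. The unknowns then range over dimension at most $nt+n^2t-1$. Prescribing the values and derivatives of $p$ imposes $nt+n^2t$ equations.

In each case the equations are independent, by interpolation.

*Step 2: structure of a plant with (G1)–(G4).* A fixed point of a composition of fewer than $L$ maps generates a closed walk. Every state of the walk has an outgoing arrow, hence exactly one by (G1). So the walk runs around a cycle, and (G4) makes the fixed point isolated. By compactness there are finitely many cycles with fewer than $L$ terms. Let $P$ be their union. Two of these cycles cannot share a state, since their union would violate (G1).

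Consider a segment $\xi_{-L},\dots,\xi_L$ with $\xi_0\notin P$. We claim that $x_{-L+1},\dots,x_0$ are distinct or $x_1,\dots,x_L$ are distinct. Otherwise $x_i=x_j$ and $x_{i'}=x_{j'}$ for some

$$-L<i<j\le0<i'<j'\le L.$$

Every state in $\{x_i,\dots,x_{j'}\}$ then has an outgoing arrow, hence exactly one. So the walk from time $i$ repeats with period $j-i<L$. This gives $\xi_0\in P$, a contradiction.

By (G2) and compactness, for each $\rho>0$ there is $\delta>0$ such that

$$\operatorname{dist}(\xi_0,P)\ge\rho/2\quad\Longrightarrow\quad\sum_{|j|\le L}\varphi_j\varphi_j^{\mathrm T}\succeq2\delta I. \tag{13}$$

*Step 3: all nearby plants are tame, with the same $P$.* The cycles have disjoint states. So for small $\rho$ and nearby plants, a segment confined to $P$ follows a single cycle. Property (G3) and Lemma 6 give (C1), with one $K$ for all small $\rho$ and all nearby plants. Now fix such a $\rho\le\rho_0$, and take $\delta$ from (13).

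A segment of $2L+1$ terms of a nearby plant is uniformly close to the segment of the original plant with the same initial state and inputs. Hence (13) gives (C2) on a smaller neighbourhood.

Let $\mathcal G$ be the union of these open neighbourhoods, over all plants with (G1)–(G4). Theorem 1 gives (a), and Step 1 gives (b). Density follows because $C^2$ plants are dense in $\mathcal F$. □

**Remark 1.** In Theorem 3 the network may depend on only some state coordinates. The others are then unmodeled dynamics of arbitrary finite order. The input may be chosen by any feedback, including one that uses the current weights. The conclusion does not come from PE: by Brouwer's theorem every plant in $\mathcal F$ has a constant trajectory, which is not PE when $N\ge2$.

**Remark 2.** When $(x,u)$ is measured exactly, the perturbation in (11) can be made part of the network. Take $s=N$, $h=0$ and $\sigma(y)=(\tanh y_1,\dots,\tanh y_N)$. Theorem 2 then holds for almost every choice of the hidden weights of the high-order neurons $\tanh p_i(x,u)$.

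**Remark 3.** Finiteness of $U$ matters. The proof of Theorem 2(b) does not use the dynamics, so it applies to any bounded sequence $(x_k,u_k)$ regarded as a sequence of states. For $x_{k+1}=x_k/2+u_k$ and $u_k=(-1)^k/(k+1)$, this sequence converges and has infinite length. The gain is therefore infinite for $N\ge2$ and almost every polynomial perturbation of a measurement of $(x,u)$.

**Remark 4.** Law (6) pairs each regressor with the error it produced. The law printed in [21, Eq. (12)] uses $e_k$ instead, and updates only when $\beta|e_{k+1}|\ge|e_k|$. That version can diverge without any disturbance. Take the orbit $x_k=(-1)^k$, one tanh neuron, $-1<A<0$ and $\beta>1$. With $a=\tanh1$ and $E_k=(-1)^{k+1}e_k$, it reads

$$\tilde\theta_{k+1}=\tilde\theta_k+G(a)E_k,\qquad\beta E_{k+1}=|A|E_k+a\tilde\theta_k.$$

From $E_0=0$ and $\tilde\theta_0>0$, both sequences are nondecreasing and unbounded, and the update condition always holds.

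## 4. Identification with multilayer recurrent networks

Replace $\theta_k^{\mathrm T}\varphi_k$ by $F(\theta_k,y_k)$, where $y_k=h(\xi_k)$ is a Lipschitz measurement and $F:\mathbb R^N\times\mathbb R^s\to\mathbb R$ is real-analytic. This includes tanh networks of any depth, with $\theta$ containing the weights of all layers. Normalized backpropagation is

$$\theta_{k+1}=\theta_k-\varepsilon_k\,G\big(\nabla_\theta F(\theta_k,y_k)\big). \tag{14}$$

Fix $\theta^*$. Suppose that the relevant coordinate of $\beta z_{k+1}-Az_k$ equals $F(\theta^*,y_k)-\mu(\xi_k)$, where $\mu$ is a Lipschitz modeling error. Then $\varepsilon_k=E(\theta_k,\xi_k)$, with

$$E(\theta,\xi)=F(\theta,h(\xi))-F(\theta^*,h(\xi))+\mu(\xi).$$

The role of the regressors is played by the sensitivities $\varphi(\xi)=\nabla_\theta F(\theta^*,h(\xi))$. Theorems 2 and 3 give tameness for this $\varphi$ under their respective fullness assumptions. For the network $V\tanh(Wx)$ of [21], the sensitivities are linearly independent functions of $x$ if the output weights are nonzero and the rows of $W$ are nonzero and distinct up to sign [5].

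**Theorem 4.** *Let $\mathcal T$ be tame for the sensitivities $\varphi$, with gain $\Gamma$. There are $\gamma,C>0$, depending only on $F,\theta^*,h,\eta$ and the data in (C1)–(C2), with the following property. If $|\tilde\theta_0|$, $\|\mu\|_\infty$ and $\operatorname{Lip}\mu$ are at most $\gamma$, then along every trajectory of $\mathcal T$ the law (14) satisfies, for all $k$,*

$$|\tilde\theta_k|\le2\big(|\tilde\theta_0|+\Gamma\|\mu\|_\infty\big),\qquad|\varepsilon_k|\le C\big(|\tilde\theta_0|+\|\mu\|_\infty\big). \tag{15}$$

**Proof.** Constants $C$ may change from line to line, but do not depend on time, on the trajectory or on the small number $\gamma$. Put $R=2(|\tilde\theta_0|+\Gamma\|\mu\|_\infty)\le C\gamma$, and assume that $|\tilde\theta_k|\le R$ for $k<t$. Then $|\varepsilon_k|\le C\gamma$ for $k<t$, so $|\tilde\theta_t|\le C\gamma$. For $k\le t$, both the supremum and the Lipschitz constant of $E(\theta_k,\cdot)$ are at most $C\gamma$.

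Cut $\varphi_0,\dots,\varphi_{t-1}$ into blocks as in Lemma 1, with the constant $c$ from the proof of Theorem 1. By Step 4 of that proof, each block consists of a core and at most $2\ell+1$ other terms. The core visits fewer than $N$ balls and has length at most $K$.

On a core, define $\chi_j(k)$ as in Step 1 and put $r_j(k)=E(\theta_k,\chi_j(k))$. By the mean value theorem, the recursion (9) holds with the $j$th entry of $g(k)$ replaced by

$$\nabla_\theta F\big(\theta',h(\chi_j(k))\big)^{\mathrm T}G\big(\nabla_\theta F(\theta_k,y_k)\big),$$

where $\theta'$ lies between $\theta_k$ and $\theta_{k+1}$ and may depend on $j$. This changes $g(k)$ by at most $C\gamma$. For small $\gamma$ we still have $\|g(k)-g_i\|_*\le1$. Moreover,

$$|r(k)|\le C\gamma,\qquad|d(k)|\le C\gamma\,|\chi_i(k+1)-\chi_i(k)|.$$

So (10) applies. Adding the terms outside the core gives

$$\sum_{k\in\text{block}}|\varepsilon_k|\le C\gamma, \tag{16}$$

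whatever the duration of the block.

Now write (14) as a perturbation of (6):

$$\tilde\theta_{k+1}=M(\varphi_k)\tilde\theta_k-\zeta_kG(\varphi_k)+\kappa_k,$$

where $\zeta_k=\varepsilon_k-\varphi_k^{\mathrm T}\tilde\theta_k$ and $\kappa_k=\varepsilon_k[G(\varphi_k)-G(\nabla_\theta F(\theta_k,y_k))]$. For $k<t$,

$$|\zeta_k|\le\|\mu\|_\infty+CR^2,\qquad|\kappa_k|\le CR|\varepsilon_k|.$$

The response to $\zeta$ is at most $\Gamma(\|\mu\|_\infty+CR^2)$. By (16), the terms $\kappa_k$ of one block contribute at most $CR\gamma$. Every later contracting block multiplies this contribution by at most $1-c$. Summing over the blocks,

$$|\tilde\theta_t|\le|\tilde\theta_0|+\Gamma\|\mu\|_\infty+CR^2+CR\gamma\le R/2+CR\gamma\le R$$

for small $\gamma$. This closes the induction. The bound on $\varepsilon_k$ follows from the definition of $E$. □

When the state itself is identified, $\mu$ is determined by the plant, on which $\gamma$ also depends. The smallness assumption is then a real restriction. It can be removed by the output scaling known from lazy training [3].

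**Corollary 2.** *Let $\mathcal T$ be tame for $\varphi$. Let the target be any Lipschitz function $\psi(\xi_k)$, and let $\theta_0$ be arbitrary. Train*

$$F_\alpha(\theta,y)=\alpha\big[F(\theta^*+\theta/\alpha,y)-F(\theta^*,y)\big]$$

*by normalized backpropagation. If $\alpha>\gamma^{-1}\max\{|\theta_0|,\|\psi\|_\infty,\operatorname{Lip}\psi\}$, then $|\theta_k|\le2(|\theta_0|+\Gamma\|\psi\|_\infty)$ for all $k$, along every trajectory of $\mathcal T$.*

**Proof.** The vectors $\theta^*+\theta_k/\alpha$ obey (14) with $\mu=-\psi/\alpha$. □

## 5. Examples

The Lorenz system, used in the simulations of [21], is

$$\dot x_1=10(x_2-x_1),\qquad\dot x_2=28x_1-x_2-x_1x_3,\qquad\dot x_3=x_1x_2-\tfrac83x_3.$$

A sufficiently large ball $X$ centred at $(0,0,38)$ is forward invariant, and the three equilibria are hyperbolic. Let $\lambda$ be a Lipschitz constant of the vector field on $X$. By Yorke's theorem [20], every nonconstant periodic solution in $X$ has period at least $2\pi/\lambda$.

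Sample the flow with a period $T$ such that $(N+2)T<2\pi/\lambda$. The only periodic points of period less than $L=N+3$ are then the equilibria. By Corollary 1(b), for every full network with $N$ neurons and almost every measurement perturbation, (7) holds with one constant for all initial states in $X$. This includes the orbits that return arbitrarily close to the origin, which are not PE when $N\ge2$.

For the logistic plant $x_{k+1}=rx_k(1-x_k)$ on $[0,1]$, with $0<r\le4$, the criterion can be evaluated completely. Condition (H) holds because the iterates are polynomials of degree at least two. Let $q$ be a point of a periodic orbit, with return map $S$ and multiplier $S'(q)$.

- If $|S'(q)|\ne1$, Lemma 6 gives rectifiability.
- If $S'(q)=1$, then $S$ is increasing near $q$. Successive visits form a monotone sequence, so each ball contributes a length of at most $2\rho$.
- If $S'(q)=-1$, then $S(S(x))=x+O(|x-q|^3)$. An orbit starting at a small distance $d$ from $q$ alternates sides, at a distance comparable to $d$, for at least a constant times $d^{-2}$ returns. Its length is at least a constant times $1/d$, so rectifiability fails.

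Thus, for each $r$ and almost every measurement perturbation, *the gain is finite if and only if no periodic orbit of period less than $N$ has multiplier $-1$*. It is infinite at the period-doubling value $r=3$ when $N\ge2$, and at $r=1+\sqrt6$ when $N\ge3$. At the chaotic value $r=4$, where every periodic orbit is repelling, it is finite for every $N$.

## 6. Conclusion

For bounded plants with finitely many input values, and networks with independent analytic neurons that are linear in the adapted weights, robust modification is unnecessary on an open and dense set of plants. Under (H) and for almost every measurement map, the gain to the weights is infinite exactly when trajectories accumulate unbounded length near a set with fewer points than the network has weights. The same mechanism gives local $L_\infty$ stability of backpropagation under Lipschitz modeling errors. The results do not give a numerical value for the gain, do not cover general noise in the regressors, and do not assert global stability of a fixed multilayer network.

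## References

[1] R. Aharoni, P. Duchet, B. Wajnryb, Successive projections on hyperplanes, J. Math. Anal. Appl. 103 (1984) 134–138.

[2] B.D.O. Anderson, Adaptive systems, lack of persistency of excitation and bursting phenomena, Automatica 21 (1985) 247–258.

[3] L. Chizat, E. Oyallon, F. Bach, On lazy training in differentiable programming, in: Advances in Neural Information Processing Systems 32, 2019.

[4] B. Egardt, Stability of Adaptive Controllers, Springer-Verlag, Berlin, 1979.

[5] K. Fukumizu, A regularity condition of the information matrix of a multilayer perceptron network, Neural Networks 9 (1996) 871–879.

[6] F.J. Ghadieh, M.E. Broucke, Adaptive identification via regressor redundancy: extended version, arXiv:2611.35175, 2026.

[7] C.S. Güntürk, N.T. Thao, Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements, arXiv:1901.07516, 2019.

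[8] P.A. Ioannou, J. Sun, Robust Adaptive Control, Prentice-Hall, Upper Saddle River, NJ, 1996.

[9] M. Lazar, Adaptive Koopman predictive control without persistent excitation via matrix normal invariant priors, arXiv:2611.20355, 2026.

[10] E. Mejia Uzeda, M.E. Broucke, On regular regressors in adaptive control, arXiv:2507.06446, 2025.

[11] R. Meshulam, On products of projections, Discrete Math. 154 (1996) 307–310.

[12] A. Padoan, G. Scarciotti, A. Astolfi, A geometric characterization of the persistence of excitation condition for the solutions of autonomous systems, IEEE Trans. Automatic Control 62 (2017) 5666–5677.

[13] T. Sauer, J.A. Yorke, M. Casdagli, Embedology, J. Stat. Phys. 65 (1991) 579–616.

[14] W.A. Sethares, D.A. Lawrence, C.R. Johnson, R.R. Bitmead, Parameter drift in LMS adaptive filters, IEEE Trans. Acoust. Speech Signal Process. 34 (1986) 868–879.

[15] E.D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, J. Nonlinear Sci. 12 (2002) 553–583.

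[16] F. Takens, Detecting strange attractors in turbulence, in: Lecture Notes in Mathematics 898, Springer-Verlag, Berlin, 1981, pp. 366–381.

[17] K.S. Tsakalis, Bursting scenaria in adaptive algorithms: performance limitations and some remedies, Kybernetika 33 (1997) 17–40.

[18] A. Vladimirov, L. Elsner, W.-J. Beyn, Stability and paracontractivity of discrete linear inclusions, Linear Algebra Appl. 312 (2000) 125–134.

[19] C. Wang, D.J. Hill, Learning from neural control, IEEE Trans. Neural Networks 17 (2006) 130–146.

[20] J.A. Yorke, Periods of periodic solutions and the Lipschitz constant, Proc. Amer. Math. Soc. 22 (1969) 509–512.

[21] W. Yu, Nonlinear system identification using discrete-time recurrent neural networks with stable learning algorithms, Information Sciences 158 (2004) 131–147.
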